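\documentclass[reqno,oneside,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\tsh}{t_{\mathrm{sh}}}

\title[Drift and Hitting Times]{Drift and Hitting Times: Exact Thresholds and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anderson, Duanmu, Smith and Yang proposed to bound the convergence rate of a Markov chain by combining a drift condition $gV\le\lambda V+b$ with a bound $H$ on the time that a ``dominated'' chain on $\{V\le r\}$ needs to hit large sets. We determine when this method works and which rate it gives. Put $\ell=1/(1-\lambda)$. A bound valid for all dominated chains exists if and only if $r>b\max\{H,\ell\}$, and a bound valid for the trace exists if and only if $r>b\ell$. Above these thresholds the lazy chain converges on the time scale $H^2+\ell$, and on the time scale $H+\ell$ if it is reversible. Both orders are optimal. We assume no continuity, no compactness and no equivalence between mixing and hitting times. Our result also corrects the original theorem, which fails as stated.
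\end{abstract}

\maketitle

\section{Introduction}

A user of Markov chain Monte Carlo (MCMC) has to decide how long to run the chain. On unbounded state spaces, rigorous answers usually come from the drift-and-minorization method of \cite{Ros95,MT94}. A drift condition brings the chain back to a central set, and a minorization condition makes it forget its past once it is there. Good minorization constants are hard to obtain, and Anderson, Duanmu, Smith and Yang \cite{ADSY19} proposed to use hitting times of large sets instead. The purpose of this paper is to prove a sharp form of their drift-and-hit theorem.

We first fix notation. Let $g$ be a transition kernel with stationary distribution $\pi$ on an arbitrary measurable space $\cX$. All sets and functions are assumed measurable. We write $\{X_t\}_{t\ge0}$ for the chain, $g^t$ for the $t$-step kernel and $g_L=\frac12(I+g)$ for the lazy kernel. The \emph{drift condition} asks for $V:\cX\to[0,\infty)$, $0\le\lambda<1$ and $0\le b<\infty$ with
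\begin{equation}\label{EqDrift}
gV\le\lambda V+b.
\end{equation}
Its time scale is $\ell=1/(1-\lambda)$. Let $\tau(A)=\min\{t\ge0:X_t\in A\}$, and define the \emph{maximum hitting time}
\[
t_H(g,\alpha)=\sup\{\E_x[\tau(A)]:x\in\cX,\ \pi(A)\ge\alpha\}.
\]

The main theorem of \cite{ADSY19}, Theorem~2.7 there, concerns a set $C\supset\{V\le r\}$ and a kernel $g^{(C)}$ on $C$ that is dominated by $g$ (see Definition~\ref{DefDom}). It assumes that $g$ and $g^{(C)}$ both satisfy \eqref{EqDrift}, that $t_H(g^{(C)},\alpha)<\infty$ for some $\alpha<\frac12$, and that $r>(2b+24r')\ell$ for some $r'>2b\ell$. In particular $r>48b\ell^2$. It also assumes that the mixing time of $g^{(C)}$ is at most a given multiple of its maximum hitting time, a property that the applications take from results on reversible samplers with continuous densities on compact sets. The asserted conclusion is
\begin{equation}\label{EqGeo}
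\tv{g^t(x,\cdot)-\pi}\le M(x)(1-\rho)^t,
\end{equation}
with explicit $M$ and $\rho$.

That statement needs two corrections: its hypotheses allow $g$ to be periodic, and for a general dominated chain the level $r$ must grow with the hitting time (see Remark~\ref{RemCounter}). Our main result, Theorem~\ref{ThmMain}, makes these corrections and strengthens the theorem in three ways. Write $H$ for a bound on $t_H(g^{(C)},\frac12)$.

\begin{enumerate}
\item \textbf{Drift and hitting suffice.} We make no mixing assumption and no drift assumption on $g^{(C)}$. The chain need not be reversible, and $\cX$ needs no topology.
\item \textbf{The condition on $r$ is exact.} It is $r>b\max\{H,\ell\}$ for general dominated chains and $r>b\ell$ for the trace. No bound is possible at or below these levels.
\item \textbf{The rates are optimal.} The lazy chain satisfies \eqref{EqGeo} with $M=2+V/r$ and with $1/\rho$ of order $H^2+\ell$, or of order $H+\ell$ in the reversible case.
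\end{enumerate}

The implied constants are explicit and depend only on the ratio of $r$ to the threshold. They are large, and we have not tried to optimize them.

\subsection{Guide to Paper}

Section~\ref{SecMain} states and proves the main theorem, together with a version for chains that are not lazy. Section~\ref{SecMCMC} treats Gibbs and Metropolis--Hastings samplers. Section~\ref{SecEx} compares our hypotheses with minorization and contains the examples that prove sharpness.

\subsection{Previous Work}

Comparisons of mixing and hitting times go back to Aldous \cite{Ald82} and, for averaged notions of mixing on general spaces, to \cite{ALW97}. Oliveira \cite{Oli12} and Peres and Sousi \cite{PS15} showed that $t_H(g,\alpha)$, for $\alpha<\frac12$, is equivalent to the mixing time of a finite reversible chain that is lazy or run in continuous time. Without reversibility they obtained an equivalence with averaged mixing times. The value $\alpha=\frac12$ was reached in \cite{GKOP14}, and reversible strong Feller chains were treated in \cite{ADS18}. All these results involve the worst starting point in $\cX$.

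Apart from \cite{ADSY19}, the closest result is \cite[Theorem~3]{PiS17}, which bounds the mixing time of a finite, lazy, reversible chain using a drift condition and the mixing time of a trace. Restricted chains are combined with drift and minorization in \cite{YR17}. For reversible chains, drift together with a minorization or a local Poincar\'e inequality gives explicit $L^2(\pi)$ bounds \cite{TM20,ALPW22}; such bounds do not by themselves control $M(x)$ in \eqref{EqGeo}. See \cite{Bax05,Jer19} for the effect of reversibility on drift-and-minorization bounds.

Several of our tools are borrowed. Lemma~\ref{LemHarris} is the argument of Hairer and Mattingly \cite{HM11}, with the pairwise minorization of \cite{RR01}. Lemma~\ref{LemAvg} gives weighted versions of estimates known for finite chains \cite{Oli12,PS15,GKOP14}. In the reversible case we run the chain until it hits a set of good starting points, as in \cite{BHP17}. The principle that convergence of averages and insensitivity to time shifts together give convergence is classical (see \cite{Tho00}). Applied directly to a lazy chain, it gives the time scale $(H+\ell)^2$. The main new steps are Lemmas~\ref{LemAtom} and~\ref{LemWindow}, which reduce this to $H^2+\ell$, and Lemma~\ref{LemDom}, which gives the exact threshold.

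\section{Convergence Bounds from Dominated Chains}\label{SecMain}

For a set $C$ with $\pi(C)>0$, write $\pi^{(C)}=\pi(\cdot\cap C)/\pi(C)$.

\begin{definition}[Dominated Chain, \cite{ADSY19}]\label{DefDom}
A kernel $g^{(C)}$ on $C$ is \emph{$C$-dominated by $g$} if $\pi^{(C)}$ is stationary for it and $g^{(C)}(x,A)\ge g(x,A)$ for all $x\in C$ and $A\subset C$.
\end{definition}

In $t_H(g^{(C)},\alpha)$, sets are measured by $\pi^{(C)}$. The basic example of a dominated chain is the \emph{trace}, which records the successive visits of $\{X_t\}$ to $C$.

\begin{definition}[Convergence Time]
Given $V$ and $r>0$, let $t_*(g)$ be the infimum of all $u>0$ such that
\[
\tv{g^t(x,\cdot)-\pi}\le\Big(2+\frac{V(x)}r\Big)e^{-t/u}\qquad\text{for all }x\in\cX,\ t\ge0.
\]
\end{definition}

We can now state our main result. It is proved at the end of the section.

\begin{theorem}\label{ThmMain}
Let $g$ satisfy \eqref{EqDrift}, let $r>0$ and $C\supset\{V\le r\}$, and let $g^{(C)}$ be $C$-dominated by $g$. Let $H\ge1$ be an integer with $t_H(g^{(C)},\frac12)\le H$. Suppose that one of the following holds for some $0<\theta<1$:
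\begin{enumerate}
\item[(a)] $b\max\{H,\ell\}\le(1-\theta)r$;
\item[(b)] $b\ell\le(1-\theta)r$, and $g^{(C)}$ is the trace.
\end{enumerate}
Then
\[
t_*(g_L)\le c_\theta\,(H^2+\ell).
\]
If $g$ is reversible, then
\[
t_*(g_L)\le c_\theta\,(H+\ell),
\]
and the last bound also holds for $t_*(g)$ if in addition $g$ has nonnegative spectrum on $L^2(\pi)$. One can take $c_\theta=10^{17}\theta^{-8}e^{2/\theta}$ in case \textup{(a)} and $c_\theta=10^{12}\theta^{-6}$ in case \textup{(b)}.
\end{theorem}

We deduce Theorem~\ref{ThmMain} from a result that involves only $g$. In it, large sets may be measured by any probability measure, so no knowledge of $\pi$ is needed.

\begin{definition}[Visit Condition and Shift Time]\label{DefVisit}
Let $\nu$ be a probability measure on $\cX$ and $H\ge1$ an integer. We say that $g$ satisfies the \emph{$(\nu,H)$-visit condition at level $r$} if
\[
\E_x\Big[\sum_{0\le t<\tau(A)}\one\{V(X_t)\le r\}\Big]\le H\qquad\text{whenever }x\in\cX,\ \nu(A)\ge\tfrac12.
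\]
Fix a set $B$ with $\nu(B)=1$. For $\eta>0$, the \emph{shift time} is
\[
\tsh(\eta)=\inf\big\{t\ge0:\tv{g^t(x,\cdot)-g^{t+k}(x,\cdot)}\le\eta\text{ for all }x\in B,\ 1\le k\le H\big\}.
\]
\end{definition}

The shift time measures aperiodicity. Like the visit condition, it refers to one starting point at a time.

\begin{theorem}\label{ThmVisit}
Let $g$ satisfy \eqref{EqDrift} and the $(\nu,H)$-visit condition at a level $r>0$ with $b\ell\le(1-\theta)r$, where $0<\theta<1$. Put $\eta=\theta^3/(3\cdot10^5)$. Then:
\begin{enumerate}
\item[(i)] $t_*(g)\le8\,\tsh(\eta)+2\cdot10^7\,\theta^{-5}(H+\ell)$.
\item[(ii)] $t_*(g_L)\le10^{12}\,\theta^{-6}(H^2+\ell)$.
\item[(iii)] If $g$ is reversible, then $t_*(g_L)\le3\cdot10^5\,\theta^{-1}(H+\ell)$. If $g$ also has nonnegative spectrum, the same bound holds for $t_*(g)$.
\end{enumerate}
\end{theorem}

The hypotheses of Theorem~\ref{ThmVisit} are in force until the end of its proof. We set
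\[
v=\frac Vr,\qquad S=\{v\le1\},\qquad T=\frac{H+\ell}\theta,\qquad\psi=\frac{H+\ell v}\theta .
\]
For a bounded function $u$, let $m(u)=\inf\{a:\nu(u\le a)\ge\frac12\}$ be its lowest median. Both $\{u\le m(u)\}$ and $\{u\ge m(u)\}$ have $\nu$-measure at least $\frac12$, and $|m(u)-m(u')|\le\sup_B|u-u'|$.

Given $f:\cX\to[0,1]$, we write $u_s=g^sf$. The process $\{u_{s-j}(X_j)\}_{j=0}^s$ is a martingale. Hence, for every stopping time $\tau$ and every $n\le s$,
\begin{equation}\label{EqStop}
u_s(x)=\E_x\big[u_{s-(\tau\wedge n)}(X_{\tau\wedge n})\big].
\end{equation}

We begin with the standard consequences of the drift condition.

\begin{lemma}\label{LemDrift}
We have $g^tv\le\lambda^tv+1-\theta$, $\pi(v)\le1-\theta$ and $\pi(S)\ge\theta$. The chain hits $S$ almost surely from every point, and $\E_x[\tau(A)]\le\psi(x)$ whenever $\nu(A)\ge\frac12$.
\end{lemma}

\begin{proof}
The first bound follows by iterating \eqref{EqDrift}. By stationarity it gives $\pi(v\wedge k)\le\pi((\lambda^tv+1-\theta)\wedge k)$. Letting $t\to\infty$ and then $k\to\infty$ yields $\pi(v)\le1-\theta$, and Markov's inequality yields $\pi(S)\ge\theta$.

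Next, $\ell(v-gv)\ge v-1+\theta\ge\theta-\one_S$. Sum this along the chain up to time $\tau(A)\wedge n$, take expectations and let $n\to\infty$. For every set $A$ we get
\[
\theta\,\E_x[\tau(A)]\le\ell v(x)+\E_x\Big[\sum_{t<\tau(A)}\one_S(X_t)\Big].
\]
The last term vanishes if $A=S$, and is at most $H$ if $\nu(A)\ge\frac12$.
\end{proof}

\begin{lemma}\label{LemHarris}
Let $t_0\ge\ell$ be an integer such that
\begin{equation}\label{EqPair}
\tv{g^{t_0}(x,\cdot)-g^{t_0}(y,\cdot)}\le\tfrac12\qquad\text{whenever }v(x)+v(y)\le8.
\end{equation}
Then $t_*(g)\le8t_0$.
\end{lemma}

\begin{proof}
Let $Q=g^{t_0}$. Since $\lambda^{t_0}\le e^{-1}$, we have $Qv\le v/2+1$. For bounded $f$ put
\[
|f|_*=\sup_{x,y}\frac{|f(x)-f(y)|}{8+v(x)+v(y)}.
\]
Suppose $|f|_*\le1$. After subtracting the constant $\sup(f-4-v)$ we have $|f|\le4+v$. With $z=v(x)+v(y)$, it follows that
\[
|Qf(x)-Qf(y)|\le8\tv{Q(x,\cdot)-Q(y,\cdot)}+z/2+2.
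\]
The right side is at most $6+z/2$ if $z\le8$, and at most $10+z/2$ if $z>8$. In both cases it is at most $\frac78(8+z)$. Thus $Q$ contracts $|\cdot|_*$ by the factor $\frac78$.

If $0\le f\le1$, then $|f|_*\le\frac18$. Integrating over $y\sim\pi$ gives $|Q^kf(x)-\pi(f)|\le(\frac78)^k(9+v(x))/8$. With $k=\lfloor t/t_0\rfloor$ we conclude that
\[
\tv{g^t(x,\cdot)-\pi}\le\tfrac17(9+v(x))\,e^{-t/(8t_0)}.\qedhere
\]
\end{proof}

It remains to verify \eqref{EqPair}. We first control time averages, and pass from sets that are large for $\nu$ to sets that are large for $\pi$.

\begin{lemma}\label{LemAvg}
For all $f:\cX\to[0,1]$, $n\ge1$ and $x\in\cX$,
\begin{equation}\label{EqAvg}
\Big|\frac1n\sum_{s=0}^{n-1}g^sf(x)-\pi(f)\Big|\le\frac{T(2+v(x))}n.
\end{equation}
If $E\subset S$ and $\pi(E)>0$, then
\begin{equation}\label{EqTail}
\Prob_x[\tau(E)\ge n]\le\frac{T(2+v(x))}{n\,\pi(E)}.
\end{equation}
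\end{lemma}

\begin{proof}
Let $u=\sum_{s<n}g^sf$. Then $|u-gu|=|f-g^nf|\le1$. By optional stopping, $|u(x)-\E_x[u(X_\tau)]|\le\E_x[\tau]$ for every integrable stopping time $\tau$. Apply this to the hitting times of $\{u\le m(u)\}$ and $\{u\ge m(u)\}$. Lemma~\ref{LemDrift} gives $|u-m(u)|\le\psi$, so
\begin{equation}\label{EqOsc}
|u(x)-u(y)|\le\psi(x)+\psi(y).
\end{equation}
Since $\psi\le T(1+v)$ and $\pi(\psi)\le T$, integrating over $y\sim\pi$ proves \eqref{EqAvg}.

Now take $f=\one_E$ and let $U=\sup_Eu$. The strong Markov property gives $u(x)\le U\,\Prob_x[\tau(E)<n]$. In particular $U\ge\pi(u)=n\pi(E)$. Since $\psi\le T$ on $E$, \eqref{EqOsc} gives
\[
U\,\Prob_x[\tau(E)\ge n]\le U-u(x)\le T+\psi(x),
\]
and \eqref{EqTail} follows.
\end{proof}

The hitting times in Lemma~\ref{LemDrift} are of order $H+\ell$. The next lemma uses the fact that, from a substantial set of starting points, they are typically only of order $H$. This is what keeps $\ell$ out of the quadratic term. Assume for the next two lemmas that $\tsh(\eta)<\infty$, and put
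\[
\delta=\frac\theta{100},\qquad n_1=\Big\lceil\frac{2\cdot10^5H}{\theta^3}\Big\rceil,\qquad s_0=\tsh(\eta)+n_1.
\]

\begin{lemma}\label{LemAtom}
There is a set $E\subset S$ with $\pi(E)\ge\theta/2$ such that, for every $f:\cX\to[0,1]$ and $s\ge s_0$, the medians $m_s=m(u_s)$ satisfy
\[
\sup_{x\in E}|u_s(x)-m_s|\le\delta,\qquad|m_{s+1}-m_s|\le\delta.
\]
\end{lemma}

\begin{proof}
Applying $g$ does not increase total variation distance, so
\begin{equation}\label{EqShift}
|u_{t+j}(z)-u_t(z)|\le\eta\lceil j/H\rceil\qquad\text{for }z\in B,\ t\ge\tsh(\eta),\ j\ge0.
\end{equation}
Taking $j=1$ gives $|m_{s+1}-m_s|\le\eta\le\delta$.

Let $K=\lceil300/\theta\rceil\le301/\theta$, and let $\sigma$ be the time of the $KH$-th return to $S$. By Kac's formula \cite{Kac47}, which needs only stationarity, the mean time between consecutive returns for the chain started from $\pi^{(S)}$ is at most $1/\pi(S)$. Thus $\int_S\E_x[\sigma]\,\pi(\dee x)\le KH$. Define
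\[
E=\{x\in S:\E_x[\sigma]\le2KH/\theta\}.
\]
By Markov's inequality $\pi(S\setminus E)\le\theta/2$, so $\pi(E)\ge\theta/2$.

Fix $x\in E$ and $s\ge s_0$, and let $\tau$ be the hitting time of $B\cap\{u_s\le m_s\}$. If $\tau>\sigma$, the chain visits $S$ at least $KH$ times before $\tau$. The visit condition therefore gives $\Prob_x[\tau>\sigma]\le1/K$. On the event $\{\tau\le\sigma\le n_1\}$, \eqref{EqShift} gives
\[
u_{s-\tau}(X_\tau)\le m_s+\eta(1+\sigma/H).
\]
Use \eqref{EqStop} with $n=n_1$, and bound the integrand by $1$ off this event. We obtain
\[
u_s(x)-m_s\le\eta\Big(1+\frac{2K}\theta\Big)+\frac1K+\frac{2KH}{\theta n_1}.
\]
Each of the three terms is at most $\theta/300$. The same argument with $B\cap\{u_s\ge m_s\}$ gives $m_s-u_s(x)\le\delta$.
\end{proof}

The medians $m_s$ could still oscillate slowly in $s$, and $\pi(E)$ may be too small to tie them to $\pi(f)$. We use the decay of the $L^2(\pi)$ norm to find a long window on which they are nearly constant.

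\begin{lemma}\label{LemWindow}
Let $n=\lceil140T/\theta\rceil$ and $J=\lceil10^4/\theta^3\rceil$. Then \eqref{EqPair} holds with $t_0=s_0+Jn$.
\end{lemma}

\begin{proof}
Fix $f:\cX\to[0,1]$. The sequence $\pi(u_s^2)$ is nonincreasing and lies in $[\pi(f)^2,\pi(f)^2+\frac14]$. Hence there is $s\in\{s_0+n,s_0+2n,\dots,s_0+Jn\}$ with
\[
\pi(u_{s-n}^2)-\pi(u_s^2)\le\frac1{4J}.
\]
Start the chain from $\pi$ and let $0\le j\le n$. By the martingale property,
\[
\E_\pi\big[(u_{s-j}(X_j)-u_s(X_0))^2\big]=\pi(u_{s-j}^2)-\pi(u_s^2)\le\frac1{4J}.
\]
So the event $|u_{s-j}(X_j)-u_s(X_0)|>\delta$ has probability at most $1/(4J\delta^2)\le\theta/4$. By Lemma~\ref{LemAtom}, the event $|u_{s-j}(X_j)-m_{s-j}|\le\delta$ has probability at least $\pi(E)\ge\theta/2$. Therefore
\begin{equation}\label{EqMass}
\pi\big(|u_s-m_{s-j}|\le2\delta\big)\ge\theta/4\qquad\text{for }0\le j\le n.
\end{equation}

Let $\Lambda$ be the smallest interval containing $m_{s-n},\dots,m_s$. Consecutive medians differ by at most $\delta$, so every $a\in\Lambda$ is within $\delta$ of one of them. By \eqref{EqMass} and Fubini's theorem,
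\[
\frac\theta4\,|\Lambda|\le\int_\Lambda\pi\big(|u_s-a|\le3\delta\big)\,\dee a\le6\delta.
\]
Thus $|\Lambda|\le0.24$. If $a_0$ is the midpoint of $\Lambda$, then $|u_{s-j}-a_0|\le0.13$ on $E$ for all $0\le j\le n$.

Now apply \eqref{EqStop} with $\tau=\tau(E)$, and then \eqref{EqTail}. For every $z\in\cX$,
\[
|u_s(z)-a_0|\le0.13+\Prob_z[\tau(E)\ge n]\le0.13+\frac{2+v(z)}{70}.
\]
Applying $g^{t_0-s}$ and Lemma~\ref{LemDrift} gives $|u_{t_0}-a_0|\le0.13+(3+v)/70$. If $v(x)+v(y)\le8$, then
\[
|u_{t_0}(x)-u_{t_0}(y)|\le0.26+\tfrac{14}{70}<\tfrac12.
\]
Although $s$ and $a_0$ depend on $f$, the time $t_0$ does not. Taking the supremum over $f$ proves \eqref{EqPair}.
\end{proof}

For reversible chains, the spectral theorem replaces the shift time.

\begin{lemma}\label{LemRev}
Let $g$ be reversible with nonnegative spectrum, and let $n=\lceil400T\rceil$. Then \eqref{EqPair} holds with $t_0=41n$.
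\end{lemma}

\begin{proof}
Fix $f:\cX\to[0,1]$. We have $\|f-\pi(f)\|_{L^2(\pi)}\le\frac12$, and $z^s(1-z)\le1/(es)$ for $z\in[0,1]$. Hence $\|u_{s+1}-u_s\|_{L^2(\pi)}\le1/(2es)$. The function $D=\sum_{s=40n}^{41n-1}|u_{s+1}-u_s|$ therefore satisfies $\pi(D)\le1/200$. Applying \eqref{EqAvg} to $u_{40n}$ gives
\[
F:=\max_{40n\le s\le41n}|u_s-\pi(f)|\le D+\frac{2+v}{400}.
\]
So $\pi(F)\le1/80$, and the set $G=\{F\le\frac1{10}\}$ has $\pi(G)\ge\frac78$. By \eqref{EqAvg} again,
\[
\Prob_x[\tau(G)<n]\ge\frac1n\sum_{s<n}g^s(x,G)\ge\frac78-\frac{2+v(x)}{400}.
\]
Now \eqref{EqStop} with $\tau=\tau(G)$ gives $|u_{41n}(x)-\pi(f)|\le\frac1{10}+\frac18+(2+v(x))/400$. If $v(x)+v(y)\le8$, it follows that $|u_{41n}(x)-u_{41n}(y)|\le0.48$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmVisit}]
We have $n_1+Jn\le2\cdot10^6\theta^{-5}(H+\ell)$ in Lemma~\ref{LemWindow}, so (i) follows from Lemma~\ref{LemHarris}.

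The kernel $g_L$ satisfies the drift condition with $(\ell,b)$ replaced by $(2\ell,b/2)$, so $\theta$ is unchanged. Its chain is obtained by holding each step of $\{X_t\}$ for an independent geometric time of mean $2$, so it satisfies the $(\nu,2H)$-visit condition.

Moreover, $g_L^t$ is the mixture of the kernels $g^j$ with $\mathrm{Bin}(t,\frac12)$ weights. By unimodality, the distance between $\mathrm{Bin}(t,\frac12)$ and $\mathrm{Bin}(t+1,\frac12)$ is $\frac12\max_j\binom tj2^{-t}\le1/(2\sqrt t)$. Thus $\tv{g_L^t(x,\cdot)-g_L^{t+k}(x,\cdot)}\le H/\sqrt t$ for all $x$ and $k\le2H$. The shift time of $g_L$ is therefore at most $\lceil H^2/\eta^2\rceil$, and (i) applied to $g_L$ gives (ii).

If $g$ is reversible with nonnegative spectrum, Lemmas~\ref{LemHarris} and~\ref{LemRev} give $t_*(g)\le8\cdot41\cdot401\,T$. If $g$ is only reversible, this applies to $g_L$ with $2T$ in place of $T$. This proves (iii).
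\end{proof}

We now return to dominated chains. The following observation converts a test function into a visit condition. If $0\le\Phi\le c$ and $g\Phi-\Phi\ge\epsilon\one_R$ on $\cX\setminus A$, then summing along the chain up to $\tau(A)\wedge n$ and letting $n\to\infty$ gives
\begin{equation}\label{EqCount}
\E_x\Big[\sum_{t<\tau(A)}\one_R(X_t)\Big]\le\frac c\epsilon\qquad\text{for all }x\in\cX.
\end{equation}

\begin{lemma}\label{LemDom}
In case \textup{(a)} of Theorem~\ref{ThmMain}, $g$ satisfies the $(\pi^{(C)},H')$-visit condition at level $(1-\theta/2)r$, where $H'=\lceil8e^{1/\theta}H/\theta\rceil$.
\end{lemma}

\begin{proof}
It is enough to consider $A\subset C$ with $\pi^{(C)}(A)\ge\frac12$. For $x\in C$ let $h(x)$ be the expected hitting time of $A$ under $g^{(C)}$, and set $h=0$ off $C$. Then $0\le h\le H$, and domination gives
\[
gh\le g^{(C)}h=h-1\qquad\text{on }C\setminus A.
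\]
Let $w=1-V/r$. By \eqref{EqDrift} and (a),
\[
gw-w\ge\frac{1-w}\ell-\frac br\ge\frac{\theta-w}{\max\{H,\ell\}}\ge-\frac{(w-\theta)_+}H.
\]
For $0\le a\le1$ put $\phi_a=w-ah/H$. Then
\begin{equation}\label{EqPhi}
g\phi_a-\phi_a\ge\frac{a-(w-\theta)_+}H\qquad\text{on }C\setminus A.
\end{equation}
Our test function is
\[
\Phi=\int_0^1(\phi_a)_+\,e^{a/\theta}\,\dee a,\qquad0\le\Phi\le\theta e^{1/\theta}.
\]

Fix $x\notin A$, write $w=w(x)$, and let $\Delta_a=g[(\phi_a)_+](x)-(\phi_a)_+(x)$. If $\phi_a(x)\le0$, then $\Delta_a\ge0$. If $\phi_a(x)>0$, then $x\in C$, and $\Delta_a$ is at least the right side of \eqref{EqPhi}. In either case $\Delta_a\ge0$ when $a\ge w$. When $a<w$ we are in the second case, because $h\le H$. Hence $g\Phi(x)\ge\Phi(x)$ if $w\le0$, while for $w>0$
\[
g\Phi(x)-\Phi(x)\ge\frac1H\int_0^w\big(a-(w-\theta)_+\big)e^{a/\theta}\,\dee a.
\]
If $w<\theta$, the integral is at least $w^2/2$. If $w\ge\theta$, the integrand is the derivative of $\theta(a-w)e^{a/\theta}$, so the integral equals $\theta w$. Therefore
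\[
g\Phi-\Phi\ge\frac{\theta^2}{8H}\,\one\{V\le(1-\theta/2)r\}\qquad\text{on }\cX\setminus A,
\]
and \eqref{EqCount} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
In case (b), the number of visits to $C$ before $\tau(A\cap C)$ is the hitting time of $A\cap C$ for the trace started at $X_{\tau(C)}$. So the $(\pi^{(C)},H)$-visit condition holds at level $r$, and Theorem~\ref{ThmVisit} applies.

In case (a), put $r_1=(1-\theta/2)r$. Then $b\ell\le(1-\theta/2)r_1$. By Lemma~\ref{LemDom}, Theorem~\ref{ThmVisit} applies with $r_1$, $\theta/2$ and $H'\le9e^{1/\theta}H/\theta$. Its bounds have the prefactor $2+V/r_1\le(2+V/r)^2$. A total variation distance is at most its own square root, so returning to the prefactor $2+V/r$ at most doubles $t_*$. Finally,
\[
2\cdot10^{12}(\theta/2)^{-6}(9e^{1/\theta}/\theta)^2\le10^{17}\theta^{-8}e^{2/\theta}.\qedhere
\]
\end{proof}

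\section{Application to Gibbs and Metropolis--Hastings Samplers}\label{SecMCMC}

\subsection{Application to Gibbs Samplers}

Let $\pi$ be a distribution on a product of $d$ standard Borel spaces, and let $g_j$ resample coordinate $j$ from its conditional distribution given the others. The random-scan sampler is $\frac1d\sum_jg_j$, and the systematic-scan sampler is $g_1\cdots g_d$.

\begin{corollary}\label{CorGibbs}
Let $g$ be a Gibbs sampler satisfying the hypotheses of Theorem~\ref{ThmMain}. For the random scan, $t_*(g)\le c_\theta(H+\ell)$. For the systematic scan, $t_*(g_L)\le c_\theta(H^2+\ell)$.
\end{corollary}

\begin{proof}
Each $g_j$ is an orthogonal projection on $L^2(\pi)$, so their average is reversible with nonnegative spectrum. Their product preserves $\pi$, which is all that the general bound requires.
\end{proof}

In comparison, \cite[Theorem~3.5]{ADSY19} concerns only the lazy random-scan sampler, and assumes a continuous density and a compact set $C$.

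\subsection{Application to Metropolis--Hastings Chains}

If $g$ is reversible, its \emph{Metropolis--Hastings restriction} to $C$ rejects every move that leaves $C$:
\[
g^{(C)}(x,\cdot)=g(x,\cdot\cap C)+g(x,\cX\setminus C)\,\delta_x(\cdot).
\]
This kernel is $C$-dominated, so Theorem~\ref{ThmMain} gives the time scale $H+\ell$ when $r>b\max\{H,\ell\}$. For this restriction a bound survives in the range $b\ell<r\le bH$ as well. It is exponential in $H$, and Theorem~\ref{ThmSharp} shows that this cannot be avoided.

\begin{theorem}\label{ThmMH}
Let $g$ be reversible and satisfy \eqref{EqDrift}. Let $r>0$ and $0<\theta<1$ satisfy $b\ell\le(1-\theta)r$, and let $C\supset\{V\le r\}$. If the Metropolis--Hastings restriction satisfies $t_H(g^{(C)},\frac12)\le H$, then
\[
t_*(g_L)\le3\cdot10^5\,\theta^{-1}\big(\lceil e^H\rceil+\ell\big).
\]
\end{theorem}

\begin{proof}
Take $A$ and $h$ as in the proof of Lemma~\ref{LemDom}. For $x\in C\setminus A$, the equation $h=1+g^{(C)}h$ reads $\int_C(h(x)-h(y))\,g(x,\dee y)=1$. Let $\Phi=e^{-h}\one_C$. Since $e^z\ge2z$ for all real $z$,
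\[
g\Phi(x)=\Phi(x)\int_Ce^{h(x)-h(y)}g(x,\dee y)\ge2\Phi(x).
\]
Hence $g\Phi-\Phi\ge e^{-H}\one_C$ on $\cX\setminus A$. By \eqref{EqCount}, the $(\pi^{(C)},\lceil e^H\rceil)$-visit condition holds at level $r$. Apply Theorem~\ref{ThmVisit}(iii).
\end{proof}

\section{Comparison to Minorization and Extremal Examples}\label{SecEx}

The visit condition is weaker than minorization. Let $S=\{V\le r\}$, and suppose that $g^{t_1}(x,A)\ge p>0$ for all $x\in S$ and all $A$ with $\nu(A)\ge\frac12$, where $t_1\ge1$. Begin a trial of length $t_1$ at the first visit to $S$, and begin another at the first visit once that trial is over, and so on. Each trial ends in $A$ with probability at least $p$, so the visit condition holds with $H=\lceil t_1/p\rceil$. In particular, a minorization $g^{t_1}(x,\cdot)\ge\epsilon\nu$ on $S$ gives $H=\lceil2t_1/\epsilon\rceil$.

The same argument gives a converse to Theorem~\ref{ThmVisit}(i) for each individual chain. Suppose that $b\ell\le(1-\theta)r$ and $u=1+t_*(g)<\infty$, and take $\nu=\pi^{(S)}$ and $B=S$. Then $\tv{g^t(x,\cdot)-\pi}\le3e^{-t/u}$ on $S$, and $\nu(A)\ge\frac12$ implies $\pi(A)\ge\theta/2$. So we may take $t_1=\lceil u\log(12/\theta)\rceil$ and $p=\theta/4$. Also $\tsh(\eta)\le\lceil u\log(6/\eta)\rceil$. With these inputs, the bound in Theorem~\ref{ThmVisit}(i) is at most $t_*(g)+\ell$ times a constant depending only on $\theta$.

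We next show that the rates and thresholds of Theorem~\ref{ThmMain} cannot be improved. Fix $0\le\lambda<1$, $b>0$, $r>0$ and an integer $H\ge2$. By an \emph{example} we mean an irreducible kernel $g$ on a finite set and a function $V$ satisfying \eqref{EqDrift}, together with a dominated kernel $g^{(C)}$ on $C=\{V\le r\}$ such that $t_H(g^{(C)},\frac12)\le H$.

\begin{theorem}\label{ThmSharp}\leavevmode
\begin{enumerate}
\item There is an example with $t_*(g_L)\ge\max\{H^2/3,\ell\}$, and a reversible example with $t_*(g_L)\ge\max\{H/2,\ell\}$. In both, $g^{(C)}$ is the trace.
\item If $r\le b\max\{H,\ell\}$, then for every $t$ there is a reversible example with a state $x$ such that $V(x)=0$ and $\tv{g_L^t(x,\cdot)-\pi}\ge\frac14$. If $r\le b\ell$, then $g^{(C)}$ can be taken to be the trace.
\item Let $H=3n$ for an integer $n$, and put $q=\min\{\frac12,\frac b{4r}\}$. There is a reversible example in which $g^{(C)}$ is the Metropolis--Hastings restriction and $t_*(g_L)\ge\frac12\lfloor\frac14(1-q)^{-n}\rfloor$.
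\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $g_L$ has an eigenvalue other than $1$ of modulus at least $e^{-1/u}$, then $t_*(g_L)\ge u$. We use three chains.

The first is the rotation $x\mapsto x+1$ on $\mathbb Z/2H\mathbb Z$ with $V=0$, a version of the biased walk on the cycle considered in \cite{PS15}. It hits every set of at least $H$ points within $H$ steps, and $g_L$ has an eigenvalue of modulus $\cos(\frac\pi{2H})\ge e^{-3/H^2}$.

The second has two states, switches with probability $1/H$, and has $V=0$. Here $g_L$ has the eigenvalue $1-1/H\ge e^{-2/H}$.

The third has states $0$ and $1$, with $g(0,1)=\epsilon$, $g(1,0)=1/\ell$, $V(0)=0$ and $V(1)=2r$. Then $C=\{0\}$. For small $\epsilon$, \eqref{EqDrift} holds and $g_L$ has the eigenvalue $1-\frac12(1/\ell+\epsilon)\ge e^{-1/\ell}$. The last two chains are reversible.

(2) Suppose first that $r\le b\ell$. Let $g$ switch between $0$ and $1$ with probability $\epsilon\le1/(2\ell)$, and set $V(0)=0$ and $V(1)=b/(1/\ell-\epsilon)>r$. Then $gV(0)\le b$ and $gV(1)=\lambda V(1)+b$. The trace on $C=\{0\}$ has hitting time $0$.

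Suppose next that $r\le bH$. Take states $a_1,a_2,o_1,o_2$ and $0<\epsilon<1/H$, and set
\[
g(a_i,o_i)=\frac1H-\epsilon,\quad g(a_i,a_{3-i})=\epsilon,\quad g(a_i,a_i)=1-\frac1H,\quad g(o_i,a_i)=1.
\]
This chain lives on a path, so it is reversible. Let $V(a_i)=0$ and $V(o_i)=b/(1/H-\epsilon)>r$. Then $gV\le b$ and $C=\{a_1,a_2\}$. The kernel on $C$ that switches with probability $1/H$ is dominated by $g$ and has maximum hitting time $H$.

In both chains the state space splits into two halves of mass $\frac12$, and each step changes the half with probability at most $\epsilon$. So $\tv{g_L^t(x,\cdot)-\pi}\ge\frac12-\epsilon t$ for every $x$, and it remains to take $\epsilon$ small.

(3) Let $N=\lfloor\frac14(1-q)^{-n}\rfloor$, which we may assume is positive. The states form $N$ corridors, each followed by an exit, and a final state $*$. In order, they are
\[
(1,0),\dots,(1,n-1),\ o_1,\ \dots,\ (N,0),\dots,(N,n-1),\ o_N,\ *.
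\]
We interpret $(i,n)$ and $(N+1,0)$ as $*$. Let $g_0$ move from $(i,j)$ to $(i,j+1)$ with probability $1-q$ and to $o_i$ with probability $q$. From $o_i$ it moves to $(i+1,0)$, and $*$ is absorbing. Let $V=2r$ at the exits $o_i$ and $V=0$ elsewhere. Then $g_0V\le b/2$.

If moves to exits are rejected, the chain reaches $*$ from any point of $C$ in mean time at most $2n$. On the other hand, the $g_0$-chain started at $(1,0)$ can reach $*$ within $N$ steps only by crossing a whole corridor. This has probability at most $N(1-q)^n\le\frac14$, and the same bound holds for its lazy version.

We perturb $g_0$ to make it reversible. Give the $k$-th state a mass $\pi$ proportional to $\epsilon^{-k}$. If $x$ precedes $y$, set
\[
g(x,y)=(1-\epsilon)g_0(x,y),\qquad g(y,x)=g(x,y)\,\pi(x)/\pi(y).
\]
The backward moves from any state have total probability at most $\epsilon$, so we can complete $g$ by holding. This kernel is irreducible and reversible. As $\epsilon\to0$, we have $g\to g_0$ and $\pi(*)\to1$.

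For small $\epsilon$, therefore, \eqref{EqDrift} holds and every set with $\pi^{(C)}(A)\ge\frac12$ contains $*$. By continuity of the mean hitting times of $*$, we get $t_H(g^{(C)},\frac12)\le3n$. Also $\tv{g_L^N((1,0),\cdot)-\pi}\ge\frac12$, which forces $t_*(g_L)\ge N/\log4\ge N/2$.
\end{proof}

The value $\frac12$ in the hitting condition is also the largest possible. A two-state chain that switches with a very small probability converges arbitrarily slowly, yet has $t_H(g,\alpha)=0$ for $\frac12<\alpha\le1$.

\begin{remark}\label{RemCounter}
We justify the two corrections to \cite[Theorem~2.7]{ADSY19} mentioned in the introduction. Take $\lambda=0$, $b=1$, $r'=3$ and $r=75$, which satisfy its numerical hypotheses.

On $\{0,1,2\}$, let $g(0,1)=g(2,1)=1$, $g(1,0)=0.99$ and $g(1,2)=0.01$, and let $V=100\cdot\one_{\{2\}}$. Then \eqref{EqDrift} holds. On $C=\{0,1\}$ the trace and the Metropolis--Hastings restriction coincide. This kernel satisfies \eqref{EqDrift} and has a finite mixing time, and its maximum hitting times for $\alpha<\frac12$ are finite and at least $1$. So all the hypotheses of that theorem hold. But $g$ has period $2$, so \eqref{EqGeo} fails.

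Passing to $g_L$ does not restore the quantitative claim. In the four-state chain above with $H=75$, the constants $\lambda,b,r$ and the kernel $g^{(C)}$ do not depend on $\epsilon$, while convergence becomes arbitrarily slow as $\epsilon\to0$.

The gap is in the union bound in the proof of \cite[Theorem~2.8]{ADSY19}. It bounds the probability of leaving $\{V\le r\}$ by a quantity that does not grow with the time horizon, because the term $b/(1-\lambda)$ is not summed over time.
\end{remark}

\begin{thebibliography}{GKOP14}

\bibitem[Ald82]{Ald82} D.~Aldous. Some inequalities for reversible Markov chains. \emph{J. London Math. Soc.} 25 (1982).

\bibitem[ALW97]{ALW97} D.~Aldous, L.~Lov\'asz and P.~Winkler. Mixing times for uniformly ergodic Markov chains. \emph{Stochastic Process. Appl.} 71 (1997).

\bibitem[ADS18]{ADS18} R.~M.~Anderson, H.~Duanmu and A.~Smith. Mixing times and hitting times for general Markov processes. arXiv:1810.06087.

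\bibitem[ADSY19]{ADSY19} R.~M.~Anderson, H.~Duanmu, A.~Smith and J.~Yang. Drift, minorization, and hitting times. arXiv:1910.05904.

\bibitem[ALPW22]{ALPW22} C.~Andrieu, A.~Lee, S.~Power and A.~Q.~Wang. Poincar\'e inequalities for Markov chains: a meeting with Cheeger, Lyapunov and Metropolis. arXiv:2208.05239.

\bibitem[BHP17]{BHP17} R.~Basu, J.~Hermon and Y.~Peres. Characterization of cutoff for reversible Markov chains. \emph{Ann. Probab.} 45 (2017).

\bibitem[Bax05]{Bax05} P.~H.~Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.} 15 (2005).

\bibitem[GKOP14]{GKOP14} S.~Griffiths, R.~J.~Kang, R.~I.~Oliveira and V.~Patel. Tight inequalities among set hitting times in Markov chains. \emph{Proc. Amer. Math. Soc.} 142 (2014).

\bibitem[HM11]{HM11} M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.

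\bibitem[Jer19]{Jer19} D.~C.~Jerison. Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

\bibitem[Kac47]{Kac47} M.~Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53 (1947).

\bibitem[MT94]{MT94} S.~P.~Meyn and R.~L.~Tweedie. Computable bounds for geometric convergence rates of Markov chains. \emph{Ann. Appl. Probab.} 4 (1994).

\bibitem[Oli12]{Oli12} R.~I.~Oliveira. Mixing and hitting times for finite Markov chains. \emph{Electron. J. Probab.} 17 (2012), no.~70.

\bibitem[PS15]{PS15} Y.~Peres and P.~Sousi. Mixing times are hitting times of large sets. \emph{J. Theoret. Probab.} 28 (2015).

\bibitem[PiS17]{PiS17} N.~S.~Pillai and A.~Smith. Elementary bounds on mixing times for decomposable Markov chains. \emph{Stochastic Process. Appl.} 127 (2017). arXiv:1507.04028.

\bibitem[RR01]{RR01} G.~O.~Roberts and J.~S.~Rosenthal. Small and pseudo-small sets for Markov chains. \emph{Stoch. Models} 17 (2001).

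\bibitem[Ros95]{Ros95} J.~S.~Rosenthal. Minorization conditions and convergence rates for Markov chain Monte Carlo. \emph{J. Amer. Statist. Assoc.} 90 (1995).

\bibitem[TM20]{TM20} A.~Taghvaei and P.~G.~Mehta. On the Lyapunov Foster criterion and Poincar\'e inequality for reversible Markov chains. arXiv:2005.08145.

\bibitem[Tho00]{Tho00} H.~Thorisson. \emph{Coupling, Stationarity, and Regeneration}. Springer, 2000.

\bibitem[YR17]{YR17} J.~Yang and J.~S.~Rosenthal. Complexity results for MCMC derived from quantitative bounds. arXiv:1708.00829.

\end{thebibliography}

\end{document}
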